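# The Rademacher data-dependent bound is optimal, up to one logarithm, among stable bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-dependent generalization bounds are computed from the training sample alone, typically through the Rademacher complexity. We ask whether another empirical quantity could do much better. For binary classification with i.i.d. data and fixed confidence, we answer this question for all *stable* bounds, namely those that change by $O(1/n)$ when one of the $n$ samples is replaced. For every countable class and every distribution, if a stable bound certifies an accuracy $\varepsilon\ge n^{-1/2}$ from $n$ samples, then the Rademacher bound certifies $O(\varepsilon)$ from $O(n\log(2/\varepsilon))$ samples. The competitor may be designed for that class and that distribution, provided it remains valid for all distributions. A weighted discrepancy has the same optimality among stable bounds of the form $L\le(1+\gamma)\hat L_n+\beta$, for $\gamma$ below a constant and $\beta\ge1/(\gamma n)$. This covers the rates between $n^{-1/2}$ and $n^{-1}$. There are classes on which no valid bound avoids the logarithm. Without stability, the gap in sample size can be quadratic.

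**Keywords:** Error estimation; Data-dependent bounds; Rademacher complexity; Bounded differences; Instance optimality

## 1. Introduction

A generalization bound turns the training error of a classifier into a guarantee on its true error. Vapnik (1998) distinguishes a *pessimistic* bound of order $n^{-1/2}$, an *optimistic* bound of order $n^{-1}$, and a *general* bound that moves between the two according to the error of the classifier.

Data-dependent bounds replace his worst-case capacity by a quantity measured on the sample. Examples are the maximal discrepancy (Bartlett, Boucheron, & Lugosi, 2002), the Rademacher complexity (Bartlett & Mendelson, 2002; Koltchinskii, 2001), and its local and shifted versions (Bartlett, Bousquet, & Mendelson, 2005; Zhivotovskiy & Hanneke, 2018). Oneto, Ghio, Anguita, and Ridella (2013) sharpened the Rademacher bound through its self-bounding property, as a step towards a computable general bound made of empirical quantities only. Their program raises the question of how good such a bound can be.

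If the class is closed under $h\mapsto-h$, desymmetrization shows that the Rademacher complexity has the order of the true uniform deviation, up to $O(n^{-1/2})$. This argument does not apply to other classes, nor to the subclasses of low-error classifiers that govern fast rates. In fact, the true deviation can be almost zero while the Rademacher complexity is almost one. The right benchmark is therefore the best value that a valid bound can report.

Bartlett, Mendelson, and Philips (2010) gave examples in which sample-based estimates are necessarily loose. Comparisons that hold for every instance are known in related models, but they lose a square in the sample size. See Gollakota, Klivans, and Kothari (2023) for testable learning, and Dughmi and Pour (2026) for certifiable learning guarantees. These arguments replace the distribution by an empirical measure on $N$ points. A sample of size $n$ then contains about $n^2/N$ repetitions. Even for a bound that tolerates $\varepsilon n$ altered points, this method needs $N\approx n/\varepsilon$. It leaves open whether some stable bound is as small as the *square* of the Rademacher complexity.

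In this paper we show that, for stable bounds and accuracies $\varepsilon\ge n^{-1/2}$, the correct factor in the sample size is $\log(1/\varepsilon)$. The Rademacher bound achieves this factor on every instance, and in the worst case no valid bound achieves less. The main tool is a construction that hides a set of points, selected from a large sample, inside a new distribution whose samples are close to ordinary ones.

Section 2 describes the framework. Section 3.1 recalls the classical results, and Sections 3.2 and 3.3 develop the tools. Sections 3.4 and 3.5 treat the pessimistic and the general bound. Section 4 shows that neither the logarithm nor the stability assumption can be removed.

## 2. The learning framework

Let $\mathcal Z=\mathcal X\times\{-1,+1\}$ be a standard Borel space, and let $\mathcal H$ be a countable class of measurable classifiers. We identify $h$ with its loss function $f(x,y)=\mathbf 1\{h(x)\ne y\}$. For a distribution $Q$ on $\mathcal Z$, the error of $h$ is $L_Q(h)=Qf=\int f\,dQ$. Its empirical error on $z_1,\dots,z_n$ is $\hat L_n(h)$.

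The data are drawn independently from $\mu$. We write $L=L_\mu$ and $\mathcal H_r=\{h\in\mathcal H:L(h)\le r\}$.

**Definition 1.** A *bound* for $n$ samples is a measurable map $B:\mathcal Z^n\to[0,\infty)$. It is *valid up to level* $\varrho$ if, for every distribution $Q$, with $Q^n$-probability at least $0.9$,
$$L_Q(h)\le\hat L_n(h)+B\qquad\text{for all }h\in\mathcal H\text{ with }L_Q(h)\le\varrho .$$
It is *valid* if this holds for all $h\in\mathcal H$.

**Definition 2.** For $\kappa\ge1$, a bound is *$\kappa$-stable* if replacing one sample changes it by at most $\kappa/n$.

Stability is the hypothesis of McDiarmid's inequality. In particular, $\kappa Z/n$ plus a constant is $\kappa$-stable whenever $Z$ is self-bounding in the sense of Boucheron, Lugosi, and Massart (2000).

No other structure is assumed. A bound need not be symmetric or efficiently computable, and it may depend on $\mathcal H$, on $n$, and on a correct guess of $\mu$.

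## 3. Rademacher complexity and stable bounds

### 3.1. The pessimistic data-dependent bound

**Definition 3.** The uniform deviation and the Rademacher complexity of a class $\mathcal F$ of loss functions are
$$\hat\delta_n(\mathcal F)=\sup_{f\in\mathcal F}\Big[\mu f-\frac1n\sum_{i=1}^nf(z_i)\Big],\qquad 
\hat{\mathcal R}_n(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac2n\sum_{i=1}^n\sigma_if(z_i),$$
where the $\sigma_i$ are independent uniform signs. Their expectations under $\mu^n$ are $D_n(\mathcal F)$ and $R_n(\mathcal F)$. We set $R_n(\emptyset)=0$.

**Theorem 3.1** (Bartlett & Mendelson, 2002; Koltchinskii, 2001). *With probability at least $1-\delta$,*
$$L(h)\le\hat L_n(h)+\hat{\mathcal R}_n(\mathcal H)+3\sqrt{\frac{\log(2/\delta)}{2n}}\qquad\text{for all }h\in\mathcal H.\tag{1}$$

This bound is 2-stable.

We use several standard facts (see Boucheron, Lugosi, & Massart, 2013). We have $0\le\hat{\mathcal R}_n\le1$. By symmetrization, $R_n$ bounds the expectations of both $\sup(L-\hat L_n)$ and $\sup(\hat L_n-L)$. By Jensen's inequality, $D_n$ is nonincreasing and $nR_n$ is nondecreasing in $n$.

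If $\mu f\le r$ on $\mathcal F$, the Efron–Stein inequality gives
$$\operatorname{Var}\sup_{\mathcal F}(L-\hat L_n)\le\frac rn,\qquad 
\operatorname{Var}\sup_{\mathcal F}(\hat L_n-L)\le\frac{r+R_n(\mathcal F)}n.\tag{2}$$
For any class of $\{0,1\}$-valued functions, $U=\sup_f\sum_if(z_i)$ is self-bounding, and so
$$\operatorname{Var}U\le\mathbb EU.\tag{3}$$

Finally, we need the minoration of Talagrand (1993); see also Bednorz and Latała (2014). There is an absolute constant $c_0>0$ such that, if $T\subset\{0,1\}^N$ has pairwise Hamming distances at least $d$, then
$$\mathbb E_\sigma\max_{t\in T}\langle\sigma,t\rangle\ge c_0\min\big\{\sqrt{d\log|T|},\,d\big\}.\tag{4}$$

### 3.2. Reduction to a finite net

For a small class, the one-sided deviation controls the Rademacher complexity. The proof applies Lindeberg's replacement method to a smoothed maximum, as in Chatterjee (2005).

**Lemma 3.2.** *Let $\mathcal G$ be a finite class of $\{0,1\}$-valued functions with $\mu g\le r$. Then*
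$$R_N(\mathcal G)\le6D_N(\mathcal G)+\frac{6\log|\mathcal G|}N+\sqrt{\frac rN}.$$

*Proof.* Let $p$ be a probability on $\mathcal G$, let $u:\mathcal G\to[-1,1]$, and put $\phi(t)=\log\mathbb E_pe^{tu}$. Tilting $p$ by $e^{tu}$ changes each weight by a factor between $e^{-2|t|}$ and $e^{2|t|}$. Hence $\phi''(t)$ lies between these multiples of $\operatorname{Var}_pu$. Taylor's formula gives
$$\phi(\pm\tfrac13)\le\pm\tfrac13\mathbb E_pu+\tfrac14\operatorname{Var}_pu,\qquad 
\phi(-1)\ge-\mathbb E_pu+\tfrac14\operatorname{Var}_pu .$$

Write $\bar g=g-\mu g$. In the first expression below, replace $\sigma_i\bar g(z_i)/3$ by $-\bar g(z_i)$, one index at a time. At each step, condition on the other indices and apply the two inequalities with $u(g)=\bar g(z_i)$. The linear terms have mean zero, so
$$\mathbb E\log\sum_g e^{\frac13\sum_i\sigma_i\bar g(z_i)}\le\mathbb E\log\sum_ge^{-\sum_i\bar g(z_i)}\le ND_N(\mathcal G)+\log|\mathcal G|.$$
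The left side is at least $\frac13\mathbb E\max_g\sum_i\sigma_i\bar g(z_i)$. Removing the centering adds at most $\frac2N\max_g\mu g\cdot\mathbb E(\sum_i\sigma_i)_+\le\sqrt{r/N}$ to $R_N$. ∎

**Lemma 3.3.** *There is an absolute constant $C_1\ge48$ with the following property. Let $\mathcal F$ be a finite class of $\{0,1\}$-valued functions with $\mu f\le r$. Suppose that $D_N(\mathcal F)\le3\varepsilon$ and $\varepsilon\ge\max\{\sqrt{r/N},1/N\}$, and put $\rho=C_1\varepsilon$. Then there are $\mathcal G\subset\mathcal F$ and $\pi:\mathcal F\to\mathcal G$ such that*
$$\mu(f\ne\pi f)\le\rho\ \text{ for all }f,\qquad\log|\mathcal G|\le\rho N,\qquad R_N(\mathcal G)\le7\rho .$$

*Proof.* Fix $0<a\le1/32$ so small that $12a\le c_0\sqrt{a/2}$. Suppose that $\mathcal F$ contains a set $\mathcal G'$ of $\lceil e^{a\rho N}\rceil$ functions, any two of which disagree with probability greater than $\rho$.

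By Chernoff's bound, all pairs disagree on at least $\rho N/2$ sample points, except with probability $|\mathcal G'|^2e^{-\rho N/8}\le1/2$. Then (4) and Lemma 3.2 give
$$c_0\sqrt{a/2}\,\rho\le R_N(\mathcal G')\le25\varepsilon+6a\rho,$$
which is false when $C_1$ is large.

A maximal $\rho$-separated set $\mathcal G$ therefore has at most $e^{a\rho N}$ elements. Let $\pi$ be a nearest-point map. Lemma 3.2 gives $R_N(\mathcal G)\le19\varepsilon+6\rho\le7\rho$. ∎

The sets $\{f\ne\pi f\}$ have small probability, but they may still contain many sample points. Validity under $\mu$ does not prevent this. We must use validity under other distributions.

### 3.3. Hiding selected points in a sample

Suppose that some points of a large sample are marked, by any rule. The next lemma turns a few of them into atoms of a new distribution $Q$. The rest of $Q$ is adjusted so that a sample from $Q$ is much closer to a sample from $\mu$ than the number of planted points would suggest.

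Step 1 of the proof adapts the planting calculation of Mossel, Niles-Weed, Sun, and Zadik (2025). Step 2 is a pinning argument (Montanari, 2008; Raghavendra & Tan, 2012), which Blanc and Valiant (2025) use for a related purpose. Step 4 is a sparse form of the comparison of Diaconis and Freedman (1980).

**Lemma 3.4.** *Let $(z_i,\eta_i)_{i\le N}$ be exchangeable, with $z_1,\dots,z_N$ independent of law $\mu$ and $\eta_i\in\{0,1\}$. Let $\zeta_i$ be independent Bernoulli variables of mean $\theta\le1/4$, independent of $(z,\eta)$. Put $\xi_i=\zeta_i\eta_i$, assume $\alpha=\mathbb E\xi_1>0$, and let $n\le n'\le N/2$.*

*Then there are a deterministic set $I$ of $n'$ indices and a random probability measure $\nu\le\mu/(1-\theta)$ with the following property. Draw $j_1,\dots,j_n$ independently and uniformly from $I$. Given everything else, draw $u_1,\dots,u_n$ independently from $\nu$. Set $w_t=z_{j_t}$ if $\xi_{j_t}=1$, and $w_t=u_t$ otherwise. Given $(z,\xi,\nu)$, the $w_t$ are independent with law*
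$$Q=\frac1{n'}\sum_{i\in I}\big[\xi_i\delta_{z_i}+(1-\xi_i)\nu\big].$$
*Moreover, $w$ can be coupled with a sample $z^*\sim\mu^n$ so that*
$$\mathbb E\,\#\{t:w_t\ne z_t^*\}\le\alpha n\left(40\theta+\frac n{n'}+\sqrt{\frac{8n(5+\log(1/\alpha))}N}\right).\tag{5}$$

*Proof.* Add a symbol $*$ to $\mathcal Z$, and let $\lambda=\frac12\mu+\frac12\delta_*$. Put $v_i=z_i$ if $\xi_i=1$; otherwise draw $v_i$ independently from $\lambda$. The triples $(z_i,\xi_i,v_i)$ are exchangeable.

For $t<N$, let $a_t$ be the $\mu$-density of the measure
$$A\mapsto\mathbb P(\xi_N=1,\ z_N\in A\mid v_1,\dots,v_t).$$
It exists because $v_1,\dots,v_t$ depend on $z_N$ only through finitely many bits. The sequence $(a_t)$ is a martingale, and $\alpha_t=\mu a_t$ satisfies $\mathbb E\alpha_t=\alpha$ and $\alpha_t\le\theta$. The conditional law of $v_{t+1}$ given $v_1,\dots,v_t$ is
$$p_t=a_t\mu+(1-\alpha_t)\lambda .$$

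*Step 1: $a_t$ is rarely large.* Let $S=\{i:\xi_i=1\}$ and $\varphi_A(x_A)=\mathbb P(S=A\mid z_A=x_A)$. Set $\varphi_A=0$ if one of its arguments is $*$. The density of $v$ with respect to $\lambda^N$ is
$$\Lambda(v)=\sum_A2^{|A|}\varphi_A(v_A).$$
Given $(z,\xi)$, the coordinates outside $S$ are independent with law $\lambda$. Integrate them out, and group the sets $A$ according to $J=A\cap S$. This gives
$$\mathbb E[\Lambda(v)\mid z,\xi]\le\sum_{J\subset S}2^{|J|}\,\mathbb P(S\supset J\mid z_J)\le(1+2\theta)^{|S|}.$$
By Jensen's inequality and the chain rule,
$$\sum_{t<N}\mathbb E\,\math{KL}(p_t\|\lambda)=\mathbb E\log\Lambda(v)\le2\theta\alpha N .$$
The summands are nondecreasing, because $(p_t)$ is a martingale. Hence $\mathbb E\,\mathrm{KL}(p_t\|\lambda)\le4\theta\alpha$ for $t\le N/2$.

Write $\mathrm{KL}(p_t\|\lambda)=\int(y\log y-y+1)\,d\lambda$ with $y=dp_t/d\lambda$. The integrand is nonnegative. Where $a_t>1/2$, we have $y\ge\frac34+2a_t\ge\frac74$, and the integrand is at least
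$$\tfrac15y\log y\ge\tfrac25a_t\max\{\tfrac12,\log a_t\}.$$
Therefore, for $t\le N/2$,
$$\mathbb E\int_{\{a_t>1/2\}}a_t\,d\mu\le40\theta\alpha,\qquad 
\Phi_t:=\mathbb E\int a_t\log a_t\,d\mu\le5\alpha.\tag{6}$$

*Step 2: there is a window on which $a_t$ hardly moves.* By Jensen's inequality, $\Phi_t$ is nondecreasing and $\Phi_0\ge\alpha\log\alpha$. The interval $[0,N/2]$ contains at least $N/(4n)$ consecutive windows of length $n$. So there is a deterministic $s\le N/2-n$ with
$$\Phi_{s+n}-\Phi_s\le4\alpha n\,(5+\log(1/\alpha))/N .$$
For $s\le t\le s+n$, the martingale property gives $\mathbb E\int a_t\log(a_t/a_s)\,d\mu=\Phi_t-\Phi_s$. Pinsker's inequality for measures of mass $\alpha$ then yields
$$\mathbb E\,\mathrm{TV}(p_t,p_s)\le\mathbb E\int|a_t-a_s|\,d\mu\le\alpha\sqrt{\frac{8n(5+\log(1/\alpha))}N}.\tag{7}$$

*Step 3: compensation.* On $\mathcal Z$, the measure $p_s$ has $\mu$-density $q=a_s+(1-\alpha_s)/2$. Let $\tilde\mu$ be the probability measure with density proportional to $(1-q)_+$. Its normalizing constant is $p_s(*)+\mu(q-1)_+$. Put $\nu=(\mu+\tilde\mu)/2$. Since $q\ge p_s(*)=(1-\alpha_s)/2$, we have
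$$\nu\le\mu/(1-\alpha_s)\le\mu/(1-\theta).$$

Define $w^\circ_t=v_{s+t}$ for $t\le n$, with each $*$ replaced by an independent draw from $\tilde\mu$. Thus $w^\circ_t$ equals $z_{s+t}$ if $\xi_{s+t}=1$, and is otherwise a fresh draw from $\nu$.

Applied to $p_s$, this replacement gives a density equal to $q$ where $q>1$, and at most one elsewhere. Its total variation distance from $\mu$ is therefore $\mu(q-1)_+\le\mu(a_s-\frac12)_+$. It follows that the conditional law of $w^\circ_t$, given $v_1,\dots,v_{s+t-1}$ and the earlier draws, is within
$$\mathrm{TV}(p_{s+t-1},p_s)+\mu(a_s-\tfrac12)_+$$
of $\mu$. Successive maximal couplings produce a sample $z^*\sim\mu^n$. By (6) and (7), its expected Hamming distance from $w^\circ$ is at most the sum of the first and third terms of (5).

*Step 4: sampling with replacement.* Take $I=\{s+1,\dots,s+n'\}$. Define an injection $\tau$ from $\{1,\dots,n\}$ to $I$ as follows. Put $\tau(t)=j_t$ if this index has not yet been used by $\tau$; otherwise choose an unused index uniformly. Then $\tau$ is a uniform injection, independent of $(z,\xi,v)$.

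Define $w'$ like $w$, with $\tau(t)$ in place of $j_t$ and with the same $u_t$. Since $\nu$ depends only on $v_1,\dots,v_s$, exchangeability shows that $w'$ has the law of $w^\circ$.

We can have $w_t\ne w'_t$ only if $\tau(t)\ne j_t$ and one of these two indices has $\xi=1$. This event has probability at most $2\alpha(t-1)/n'$. Summing over $t$ gives the second term of (5). Gluing the two couplings completes the proof. ∎

### 3.4. Optimality of the pessimistic bound

We now prove the main result. It is stated at an arbitrary error level $r$, so that it also applies to general bounds.

**Theorem 3.5.** *There is an absolute constant $C$ with the following property. Let $r>0$ and $\sqrt{r/n}\le\varepsilon\le1$. Let $B$ be a $\kappa$-stable bound for $n$ samples, valid up to level $2r$, and suppose that $\mu^n(B\le\varepsilon)\ge1/2$. Then*
$$\min\{r,\ R_N(\mathcal H_r)\}\le C\kappa\varepsilon\qquad\text{for all }N\ge C\kappa^2n\log(2/\varepsilon).$$

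The minimum is necessary, because the constant $2r$ is always valid up to level $2r$.

*Proof.* We may assume $C\kappa\varepsilon<\min\{r,1\}$. In particular, $\varepsilon n\ge r/\varepsilon\ge1$. By monotone convergence, it suffices to bound $R_N(\mathcal F)$ for a finite, ordered class $\mathcal F\subset\mathcal H_r$.

*Step 1: the net.* Validity under $\mu$ gives $\mathbb P(\hat\delta_n(\mathcal F)\le\varepsilon)\ge0.4$. By (2) and Chebyshev's inequality, $D_N(\mathcal F)\le D_n(\mathcal F)\le3\varepsilon$. Take $\rho,\mathcal G,\pi$ from Lemma 3.3. On a sample of size $N$, define
$$U^+=\max_f\#\{i:f(z_i)>\pi f(z_i)\},\qquad U^-=\max_f\#\{i:f(z_i)<\pi f(z_i)\}.$$
Then
$$R_N(\mathcal F)\le7\rho+\tfrac2N(\mathbb EU^++\mathbb EU^-).\tag{8}$$

Put $c=\min\{1/84000,\ 1/(100C_1)\}$ and
$$\theta=c/\kappa,\qquad k=\lceil100\varepsilon N/\theta\rceil,\qquad\alpha=\theta k/N,\qquad n'=\lceil n/\theta\rceil .$$
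When $C$ is large,
$$100\varepsilon\le\alpha\le200\varepsilon\le r/2,\qquad10^4\rho N\le k\le N,\qquad n'\le N/2,$$
and the right side of (5) is at most
$$42\theta\alpha n\le\varepsilon n/(10\kappa).\tag{9}$$

By (8), it is enough to prove $\mathbb EU^\pm\le2k$. Suppose instead that $\mathbb EU>2k$, where $U$ is one of $U^+,U^-$. By (3), $\mathbb P(U<k)\le2/k$.

*Step 2: a function selected by few points fits few others.* This is a sample compression argument (Littlestone & Warmuth, 1986). For $g\in\mathcal G$ and an index set $W$, let $f_{g,W}$ be the first $f$ with $\pi f=g$ that differs from $g$ at every $z_i$ with $i\in W$. If there is none, put $f_{g,W}=g$.

Given $z_W$, the number of $i\notin W$ with $f_{g,W}(z_i)\ne g(z_i)$ is binomial, with mean at most $\rho N\le k/10^4$. It reaches $k/1000$ with probability at most $e^{-k/1000}$.

We have $\log|\mathcal G|\le k/10^4$. Also $\varepsilon n\le2\alpha n'\le4kn/N$. So, for large $C$, the logarithm of the number of sets with $|W|\le2\alpha n'$ is at most
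$$\frac{4kn}N\log\frac{eN}{\varepsilon n}\le\frac k{10^4}.$$
A union bound gives an event $\mathcal E$ of probability at least $0.99$ on which $U\ge k$ and
$$\#\{i\notin W:f_{g,W}(z_i)\ne g(z_i)\}\le k/1000\quad\text{for all }g\in\mathcal G,\ |W|\le2\alpha n'.\tag{10}$$

*Step 3: the planted distribution.* On $\mathcal E$, choose $\hat f$ attaining $U$, put $g=\pi\hat f$, and let $K$ consist of $k$ of the indices counted by $U$. Off $\mathcal E$, choose $g$ and a $k$-set $K$ arbitrarily.

Shuffle the sample by an independent uniform permutation, and let $\eta$ mark the new positions of $K$. Apply Lemma 3.4, noting that $\mathbb E\xi_1=\alpha$.

Let $S=\{i\in I:\xi_i=1\}$. Split it into $S_1=S\cap\{j_1,\dots,j_n\}$ and $S_0=S\setminus S_1$. The variable $|S|$ has mean $\alpha n'\ge10^6$ and variance at most $\alpha n'$. Hence the event
$$\mathcal E'=\mathcal E\cap\{\tfrac34\alpha n'\le|S|\le\tfrac54\alpha n'\}$$
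has probability at least $0.98$.

We want a loss function that equals one on the unsampled atoms $S_0$ and zero on the sampled atoms $S_1$. Take $f=f_{g,W}$, where $W=S_0$ if $U=U^+$ and $W=S_1$ if $U=U^-$. On $\mathcal E$, the function $\hat f$ is a candidate in the definition of $f_{g,W}$, so $f$ has the desired value on $W$. At an index of $S\setminus W$, it has the wrong value exactly when it differs from $g$.

Condition on the unshuffled sample, on $\eta$, $\zeta$ and $j$, and on the points placed at the positions of $W$. This determines $\mathcal E'$ and $f$. Each position of $S\setminus W$ holds a uniformly distributed one of the remaining points of $K$, and on $\mathcal E'$ there are at least $k/2$ of these. By (10), on $\mathcal E'$ each such position is wrong with conditional probability at most $1/500$.

*Step 4: the deviation under $Q$.* Write
$$Qf-\frac1n\sum_tf(w_t)=\frac{|S|}{n'}-A_1+A_2,$$
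where
$$A_1=\frac{\#\{i\in S:f(z_i)=0\}}{n'}+\frac{\#\{t:j_t\in S,\ f(z_{j_t})=1\}}n,$$
$$A_2=\Big(1-\frac{|S|}{n'}\Big)\nu f-\frac1n\sum_{t:\,j_t\notin S}f(u_t).$$

Every index counted in the first term of $A_1$ is either in $S_1$ or wrong. Every draw counted in the second term is wrong. Since $\mathbb E|S_1|\le\alpha n$,
$$\mathbb E[A_1\mathbf 1_{\mathcal E'}]\le\theta\alpha+2\alpha/500\le\alpha/200 .$$

For $A_2$, recall that the $u_t$ are conditionally independent draws from $\nu$, that $f$ does not depend on them, and that $\nu f\le2r$. Given $S$, the number of $t$ with $j_t\in S$ is binomial with parameters $n$ and $|S|/n'$. Therefore
$$\mathbb E|A_2|\le\sqrt{2r/n}+\sqrt{\alpha/n}\le3\varepsilon .$$

By Markov's inequality, with probability at least $0.86$ the event $\mathcal E'$ holds together with $A_1\le\alpha/4$ and $|A_2|\le30\varepsilon$. In that case
$$Qf-\frac1n\sum_tf(w_t)\ge\frac\alpha2-30\varepsilon\ge20\varepsilon,\qquad 
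Qf\le\frac r{1-\theta}+\frac{5\alpha}4\le2r .$$

*Step 5: contradiction.* Validity, applied conditionally on $Q$, gives $\mathbb P(B(w)\ge20\varepsilon)\ge0.76$.

On the other hand, (9), Markov's inequality and stability give $B(w)\le B(z^*)+\varepsilon$ with probability at least $0.9$. Since $z^*\sim\mu^n$, this implies $\mathbb P(B(w)\le2\varepsilon)\ge0.4$.

These two events are disjoint, which is a contradiction. ∎

From now on, $C\ge7$ denotes the constant of Theorem 3.5.

**Corollary 3.6.** *Let $n^{-1/2}\le\varepsilon\le1$. Suppose that a valid $\kappa$-stable bound for $n$ samples satisfies $\mu^n(B\le\varepsilon)\ge1/2$. If $N\ge C\kappa^2n\log(2/\varepsilon)$, then with probability at least $0.99$ the penalty in (1), for $N$ samples and $\delta=0.1$, is at most $2C\kappa\varepsilon$. At the original sample size,*
$$R_n(\mathcal H)\le2C^2\kappa^3\varepsilon\log(2/\varepsilon).$$

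*Proof.* Theorem 3.5 with $r=1$ gives $R_N(\mathcal H)\le C\kappa\varepsilon$. By McDiarmid's inequality, the penalty is at most $R_N(\mathcal H)+7/\sqrt N$ with probability at least $0.99$. For the last claim, use $nR_n\le NR_N$ with the smallest admissible $N$. ∎

### 3.5. The general data-dependent bound

We now consider bounds of the form
$$L_Q(h)\le(1+\gamma)\hat L_n(h)+B\qquad\text{for all }h\in\mathcal H.\tag{11}$$
Suppose that $B$ has order $1/(\gamma n)$. A constant $\gamma$ then gives the optimistic rate, and $\gamma=n^{-1/2}$ gives the pessimistic one.

We compare all stable bounds of this form with a weighted version of the maximal discrepancy of Bartlett et al. (2002).

**Definition 4.** For even $N$, let $\hat L'$ and $\hat L''$ be the empirical errors on the two halves of the sample. For $0<\Gamma\le1$, put
$$\hat\Delta_\Gamma=\max\Big\{0,\ \sup_h\big[\hat L''(h)-(1+\Gamma)\hat L'(h)\big],\ \sup_h\big[\hat L'(h)-(1+\Gamma)\hat L''(h)\big]\Big\}.$$

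Each supremum is a weighted empirical risk minimization, with the labels of one half reversed. The resulting bound is stable, and its validity follows from the classical ghost-sample argument.

**Lemma 3.7.** *For every distribution, with probability at least $1-\delta$,*
$$L(h)\le(1+3\Gamma)\hat L_N(h)+2\hat\Delta_\Gamma+\frac{4\log(2/\delta)}{\Gamma N}\qquad\text{for all }h\in\mathcal H.\tag{12}$$

*Proof.* It suffices to treat finite subclasses. Let $h^*$ maximize $L-(1+\Gamma)^2\hat L'$. It is independent of the second half of the sample. By Chernoff's bound, with probability at least $1-\delta/2$,
$$L(h^*)\le(1+\Gamma)\hat L''(h^*)+\frac{4\log(2/\delta)}{\Gamma N}.$$
On this event,
$$\max_h\big[L-(1+\Gamma)^2\hat L'\big]\le(1+\Gamma)\hat\Delta_\Gamma+\frac{4\log(2/\delta)}{\Gamma N}.$$
Exchange the two halves and average the resulting inequalities. ∎

**Theorem 3.8.** *Let $\gamma>0$ satisfy $\Gamma:=36C\kappa\gamma\le1$, and let $1/(\gamma n)\le\beta\le1$. Suppose that a $\kappa$-stable bound $B$ satisfies (11) with probability at least $0.9$ under every $Q$, and that $\mu^n(B\le\beta)\ge1/2$.*

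*Then, for every even $N\ge2C\kappa^2n\log(2/\beta)$, we have $\hat\Delta_\Gamma\le18C\kappa\beta$ with probability at least $0.99$. On this event, the right side of (12) with $\delta=0.1$ is at most*
$$(1+108C\kappa\gamma)\,\hat L_N(h)+37C\kappa\beta .$$

*Proof.* Put $m=N/2$ and $r_0=\beta/\gamma$, and let $r\ge r_0$. The bound $B+2\gamma r$ is valid up to level $2r$, because only classifiers with $\hat L_n(h)\le L_Q(h)\le2r$ need to be checked. It is at most $3\gamma r$ with probability at least $1/2$. Moreover, $3\gamma r\ge\max\{\beta,\sqrt{r/n}\}$.

Apply Theorem 3.5 with $\varepsilon=3\gamma r$, or use $R_m\le1$ if $\varepsilon>1$. Since $C\kappa\varepsilon=\Gamma r/12<r$, we obtain
$$R_m(\mathcal H_r)\le\Gamma r/12 .$$

For nonempty $\mathcal H_r$, let
$$Y_r=\sup_{\mathcal H_r}(\hat L''-L)+(1+\Gamma)\sup_{\mathcal H_r}(L-\hat L').$$
Then $\mathbb EY_r\le\Gamma r/4$, and (2) gives $\operatorname{Var}Y_r\le6r/m$. Thus $\mathbb P(Y_r>\Gamma r/2)\le96/(\Gamma^2rm)$.

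Sum over $r=2^jr_0$, $j\ge0$, and over the two orderings of the halves. The total is at most $384/(\Gamma^2r_0m)\le0.01$.

Outside these events, at each such level and for each $h\in\mathcal H_r$,
$$\hat L''(h)-(1+\Gamma)\hat L'(h)\le\Gamma r/2-\Gamma L(h),$$
and the same holds with the halves exchanged. Choose the smallest level with $r\ge L(h)$. The right side is at most $\Gamma r_0/2=18C\kappa\beta$ if $r=r_0$, and it is negative otherwise.

Finally, the last term of (12) is at most $1/(\gamma n)\le\beta$. ∎

## 4. Sharpness of the comparison

### 4.1. No valid bound avoids the logarithm

The next theorem applies to every valid bound, stable or not. In particular, it applies to (1) and (12).

**Theorem 4.1.** *Let $0<\varepsilon<1$ and $K\ge1$ satisfy $9K^2\le\log(1/\varepsilon)$. For all sufficiently large $n$, there is a class $\mathcal H$ on a finite domain with the following property. Let*
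$$n\le N\le\frac{n\log(1/\varepsilon)}{9K^2}.$$
*Let $B_0$ be a bound for $N$ samples such that, under every $Q$ and with probability at least $0.9$, every classifier with $\hat L_N(h)=0$ has $L_Q(h)\le B_0$. Then there are a distribution $\mu$ and a valid 31-stable bound $B$ for $n$ samples such that*
$$\mu^n(B=6\varepsilon)\ge0.9,\qquad\mu^N(B_0\ge K\varepsilon)\ge0.8 .$$

*Proof.* Put $\ell=\log(1/\varepsilon)$, $J=\lfloor e^{\varepsilon\ell n}\rfloor$ and $M=n^3$. Take $\mathcal X=\{0,1\}^J$ and $h_j(x)=2x_j-1$ for $j\le J$. On a point with label $-1$, the loss $f_j$ equals $x_j$.

Let $\mu_0$ have label $-1$ and independent Bernoulli coordinates of mean $\varepsilon$. Draw $\Sigma=(s_1,\dots,s_M)$ from $\mu_0^M$, and let $\mu_\Sigma$ be uniform on $\Sigma$. All limits below are for $n\to\infty$, uniformly in $N$.

*Step 1: a property of $\Sigma$.* Let
$$\mathcal U=\Big\{u\in[0,1/n]^M:\ \sum_iu_i\le1,\ \sum_iu_i^2\le\varepsilon/n\Big\}.$$
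For $x\in[0,1]$ we have $e^{\ell x}-1\le\ell x+x^2e^\ell$. So, for fixed $u\in\mathcal U$ and fixed $j$,
$$\mathbb E\exp\Big(\ell n\sum_iu_if_j(s_i)\Big)\le e^{\varepsilon\ell n+\varepsilon n},\qquad 
\mathbb P\Big(\sum_iu_if_j(s_i)\ge4\varepsilon\Big)\le e^{-2\varepsilon\ell n}.$$
These events are independent for different $j$. At least $M^2$ of them occur with probability at most $(Je^{-2\varepsilon\ell n})^{M^2}\le e^{-M^2}$.

Round the coordinates of $u$ down to multiples of $\varepsilon/M$. This preserves $\mathcal U$, changes each sum by at most $\varepsilon$, and leaves at most $(1+M/\varepsilon)^M$ vectors. Hence, with probability tending to one, the $s_i$ are distinct and
$$\#\Big\{j:\sum_iu_if_j(s_i)\ge5\varepsilon\Big\}\le M^2\qquad\text{for all }u\in\mathcal U.\tag{13}$$
Call such a $\Sigma$ *good*.

*Step 2: the stable bound.* For a good $\Sigma$, let $Z$ be $n$ minus the number of distinct points of $\Sigma$ in the sample. Put
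$$B=6\varepsilon+31Z/n .$$
This bound is 31-stable, and $\mu_\Sigma^n(Z=0)\ge1-1/n$.

To prove validity, fix $Q$, and put $t=\mathbb E_QZ/n$ and $p_i=\min\{Q(s_i),1/n\}$. If $N_i$ counts the occurrences of $s_i$ in the sample, then
$$nt=nQ(\Sigma^c)+\sum_i\mathbb E(N_i-1)_+ .$$
By Jensen's inequality, $\mathbb E(N_i-1)_+\ge n(Q(s_i)-p_i)$. We also have $\mathbb E(N_i-1)_+\ge\mathbb P(\mathrm{Bin}(n,p_i)=2)\ge(np_i)^2/6$. Therefore
$$1-\sum_ip_i\le t,\qquad\sum_ip_i^2\le6t/n .$$

The vector $p/\max\{1,6t/\varepsilon\}$ thus belongs to $\mathcal U$. By (13), all but $M^2$ classifiers satisfy $L_Q(h)\le5\varepsilon+31t$. By McDiarmid's inequality, this quantity is at most $B$ with probability tending to one.

The exceptional classifiers do not depend on the sample. By Hoeffding's inequality, they all satisfy $L_Q-\hat L_n\le\varepsilon$, except with probability $M^2e^{-2\varepsilon^2n}$. Both estimates are uniform in $Q$, so $B$ is valid for large $n$.

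*Step 3: the bound $B_0$.* Note that $K\varepsilon\le1/2$. Form a set $A\subset\{1,\dots,J\}$ by including each index independently with probability $\omega=e^{3K\varepsilon N}/J\le1$. Let $Q_A$ be defined like $\mu_0$, except that the coordinates in $A$ have mean $K\varepsilon$.

A given $j$ belongs to $A$ and has zero empirical error with probability at least $\omega e^{-2K\varepsilon N}$, independently of the other indices. Since $J\omega e^{-2K\varepsilon N}\to\infty$, such a $j$ exists with probability tending to one. Consequently $B_0\ge K\varepsilon$ with probability at least $0.9-o(1)$ under the mixture $\mathbb E_AQ_A^N$.

Under this mixture the $J$ loss vectors are independent. Each has $\chi^2$-divergence at most $\omega^2e^{2K^2\varepsilon N}$ from its law under $\mu_0^N$, and
$$J\omega^2e^{2K^2\varepsilon N}\le e^{8K^2\varepsilon N}/J\longrightarrow0 .$$
So the mixture is within $o(1)$ of $\mu_0^N$ in total variation. In turn, $\mu_0^N$ is within $N^2/M=o(1)$ of $\mathbb E_\Sigma\mu_\Sigma^N$.

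Since $\Sigma$ is good with probability tending to one, some good $\Sigma$ satisfies $\mu_\Sigma^N(B_0\ge K\varepsilon)\ge0.8$. Take $\mu=\mu_\Sigma$. ∎

### 4.2. Stability cannot be dropped

**Proposition 4.2.** *Let $0<\varepsilon\le1$, $\varepsilon n\ge64$ and $q=\lfloor\varepsilon^2n^2/200\rfloor$. There are a finite class $\mathcal H$, a distribution $\mu$ and a valid bound $B$ for $n$ samples such that $\mu^n(B=\varepsilon)\ge0.99$ and $R_q(\mathcal H)\ge0.99$.*

*Proof.* Let $\mathcal X$ have $100(n+q)^2$ points, and let $\mathcal H$ contain the classifiers that are positive on at most $q$ of them. Put $B=\varepsilon$ if all inputs are distinct and all labels are negative. Otherwise put $B=1$.

Let $\mu$ be uniform on $\mathcal X\times\{-1\}$. Samples of size $n$ or $q$ have no repetitions with probability at least $0.99$. This gives both probability claims, since $\hat{\mathcal R}_q=1$ on distinct inputs.

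It remains to check validity. If some classifier has $L_Q(h)>\varepsilon$, then either the positive labels or some set of $q$ inputs has probability at least $\varepsilon/2$.

In the first case, $Q^n(B=\varepsilon)\le e^{-\varepsilon n/2}$. In the second case, the set receives at least $m=\lceil\varepsilon n/4\rceil$ samples, except with probability $e^{-\varepsilon n/16}\le e^{-4}$. The first $m$ of these have distinct inputs with probability at most $e^{-m(m-1)/(2q)}\le e^{-5}$, because the uniform law maximizes this probability. In both cases $B=1$ with probability at least $0.9$. ∎

## 5. Conclusions

For fixed $\kappa$ and accuracies $\varepsilon\ge n^{-1/2}$, no valid $\kappa$-stable penalty saves more than a factor $O(\log(2/\varepsilon))$ in sample size over the Rademacher penalty, up to a constant factor in accuracy. This holds for every countable class and every distribution, and it covers every penalty that is linear in a self-bounding function. Every valid bound loses a factor of this order to some stable competitor on some instance. In this sense the Rademacher bound is optimal.

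In the range of Theorem 3.8, the weighted discrepancy has the same property among general bounds. It uses empirical quantities only, and it is computed by two weighted empirical risk minimizations.

The results concern the binary loss and a fixed confidence level. The constants are large, and their dependence on $\kappa$ has not been optimized. They therefore leave room for numerical improvements on small samples, such as those of Oneto et al. (2013).
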